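# Error Bounds for Generalized Frequent Directions: A Local Ratio Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the additive and relative error bounds for Liao's Generalized Frequent Directions (GFD) [7], with the same constants and for all admissible parameters. Earlier proofs of the relative bound have two stages: they bound the covariance error by the tail of the input spectrum, and then convert covariance error into projection error. Our proof has one stage. The input splits into a part that is kept and a part that is discarded. The output subspace is optimal for the first part, and *every* subspace of the target dimension is nearly optimal for the second. Adding these two statements proves the theorem. The tail bound on the covariance error becomes a by-product.

## Keywords

Frequent Directions, Matrix Sketching, Local Ratio, Low-Rank Approximation

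## 1. INTRODUCTION

A sketching algorithm reads the rows of $A\in\mathbb R^{n\times d}$ once and keeps a matrix $B\in\mathbb R^{l\times d}$, where $l\ll n$. Write $M_k$ for the SVD of a matrix $M$ truncated to its $k$ largest singular values. Two guarantees are of interest.

1. **Additive error.** For every unit vector $x$, we want $0\le\|Ax\|^2-\|Bx\|^2\le\epsilon\|A\|_F^2$.
2. **Relative error.** Let $\widetilde{A_k}=AB_k^T(B_kB_k^T)^+B_k$ be the projection of $A$ onto the row space of $B_k$. We want $\|A-\widetilde{A_k}\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2$.

Liberty [8] introduced Frequent Directions (FD) and proved the first guarantee. Ghashami and Phillips [6] proved the second. Theorems 1 and 2 of Liao [7] extend both to GFD, a weighted family containing the algorithms of [8], [6] and [4].

### 1.1 Summary of the contributions

1. We derive both theorems of [7] from one elementary lemma. The proof is in Section 3. The only standard result it needs, the optimality of the truncated SVD, is proved in Appendix A.
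2. We remove the conversion from covariance error to projection error. This shortens the proof even for unweighted FD.

The lemma and the additive bound are compact forms of known arguments [8, 5, 9]. To our knowledge, the direct proof of the relative bound is new.

### 1.2 Background: Local Ratio

The local ratio principle of Bar-Yehuda and Even [2], surveyed in [1], says that a solution within a factor $\rho$ of optimal for each of two cost functions is within a factor $\rho$ of optimal for their sum. A local ratio algorithm repeatedly subtracts a cost function for which every solution is good.

GFD can be read in the same way:

- A solution is a $k$-dimensional subspace. Its cost is the sum of the squared distances from the rows to it.
- The discarded rows are spread out: no direction holds more than a $1/m$ fraction of their squared mass, where $m$ depends on the parameters.
- Every solution therefore pays between a $1-k/m$ fraction of that mass and all of it. On the discarded rows, any two solutions are within a factor $m/(m-k)$ of each other.

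## 2. THE ALGORITHM AND ITS EARLIER ANALYSES

### 2.1 Previous proofs

The standard proof is that of Ghashami, Liberty, Phillips and Woodruff [5, Section 2.1]. The proofs in [4] and [7] have the same structure. One first establishes three properties of the total shrinkage $\Delta$. A chain of inequalities in the singular vectors of $A$ is then solved for $\Delta$. A second chain, in the singular vectors of both $A$ and $B$, bounds the projection error by $\|A-A_k\|_F^2+k\Delta$. The first result is then substituted into the second.

**Advantages:** it gives both guarantees and accommodates weights.

**Disadvantages:** it needs two separate chains after the basic properties.

The shortest proof we know of the covariance bound is Liberty's [9]. It sums the covariance matrices discarded at each step, and compares the norm of each with its trace outside a $k$-dimensional subspace. This is the work closest to ours. We also use the discarded part, and inequality (4) below is the same kind of dimension count.

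**Advantages:** it replaces the three properties and the first chain by a few lines.

**Disadvantages:** it is stated for unweighted FD and does not prove the relative bound. For that one must append the second chain of [5], or a transfer result such as [3, Lemmas 4 and 5].

### 2.2 The GFD algorithm

The parameters are weights $w_1,\dots,w_l\in[0,1]$, a scale $\lambda\ge1$, and $p\in(0,1]$ with $pl$ an integer. Put

$$r=(1-p)l+1,\qquad m=\frac1\lambda\sum_{j=1}^{r}w_j,$$

and assume $m>0$. We number singular values in decreasing order, so our $\sigma_r$ is the percentile written $\sigma_{pl}$ in [7].

**Algorithm 1: GFD [7].** Start with $B=0\in\mathbb R^{l\times d}$. For each row of $A$:

1. **Insert** the row into a zero row of $B$.
2. If $B$ now has no zero row, **shrink** it:
   - Compute its singular values $\sigma_1\ge\dots\ge\sigma_l$ and right singular vectors $v_1,\dots,v_l$.
   - Choose $\delta\ge0$ such that $w_j\delta\le\lambda\sigma_r^2$ for all $j$.
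   - Set $e_j=\min(\sigma_j^2,\,w_j\delta)$ and replace row $j$ by $\sqrt{\sigma_j^2-e_j}\;v_j^T$.
   - Move the zero rows to the end, keeping the order of the others.

The rule for choosing $\delta$ is arbitrary, as long as it frees a row so that the algorithm can continue. If $d<l$, take $\sigma_j=0$ and $v_j=0$ for $j>d$.

### 2.3 Special cases

Each of the following has $\lambda=1$.

1. The algorithm of [8] has $w_j=1$, $r=l/2$ and $\delta=\sigma_{l/2}^2$, so $m=l/2$.
2. The algorithm of [6] has $w_j=1$, $r=l$ and $\delta=\sigma_l^2$, so $m=l$.
3. The algorithm of [4] has weight $1$ on the last $\alpha l$ indices and $0$ elsewhere, with $r=l$ and $\delta=\sigma_l^2$, so $m=\alpha l$.

## 3. ANALYSES

### 3.1 Notations

- $R$ is the matrix of discarded rows. It starts empty, and each shrink appends the rows $\sqrt{e_j}\,v_j^T$ for $j=1,\dots,l$. The algorithm does not store it.
- $c_M(Q)=\|M-MQ\|_F^2$ is the cost of an orthogonal projection $Q$ on a matrix $M$. If the vectors $q_i$ form an orthonormal basis of the range of $Q$, then by Pythagoras
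$$c_M(Q)=\|M\|_F^2-\sum_i\|Mq_i\|^2 .$$
In particular, $c_M(Q)$ is linear in $M^TM$ and is at most $\|M\|_F^2$.

### 3.2 One Lemma for Both Bounds

**Lemma 1 Motivation:** Whatever leaves $B$ enters $R$, and it enters spread over many directions.

**Lemma 1:** At every moment, with $A$ denoting the rows read so far,

$$A^TA=B^TB+R^TR,\tag{1}$$

$$m\|Rx\|^2\le\|R\|_F^2\quad\text{for every unit vector }x.\tag{2}$$

**Proof:** Both sides of (1) start at zero. Inserting a row $a^T$ adds $aa^T$ to both sides. A shrink moves $\sum_je_jv_jv_j^T$ from $B^TB$ to $R^TR$. This proves (1).

Both sides of (2) are sums over the shrinks, and for a single shrink

$$m\sum_{j=1}^l e_j\langle v_j,x\rangle^2\;\le\; m\delta\;=\;\sum_{j=1}^r\frac{w_j\delta}{\lambda}\;\le\;\sum_{j=1}^l e_j.\tag{3}$$

The first inequality uses $e_j\le\delta$ and $\sum_j\langle v_j,x\rangle^2\le1$. For the second, let $j\le r$. Then $w_j\delta/\lambda\le\sigma_r^2\le\sigma_j^2$ and $w_j\delta/\lambda\le w_j\delta$, so $w_j\delta/\lambda\le e_j$. □

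### 3.3 Additive Error Bound

**Theorem 1:** For every unit vector $x$,

$$0\le\|Ax\|^2-\|Bx\|^2\le\frac{\|A\|_F^2}{m}.$$

**Proof:** By (1), the difference equals $\|Rx\|^2$, and $\|R\|_F^2\le\|A\|_F^2$. Apply (2). □

### 3.4 Relative Error Bound

**Theorem 2:** For every integer $0\le k<m$,

$$\|A-\widetilde{A_k}\|_F^2\le\Big(1+\frac{k}{m-k}\Big)\|A-A_k\|_F^2 .$$

**Proof:** Put $\rho=m/(m-k)$. Let $P$ and $Q$ be the orthogonal projections onto the row spaces of $B_k$ and $A_k$, so that $AP=\widetilde{A_k}$ and $AQ=A_k$. Since $Q$ has rank at most $k$, applying (2) to its basis vectors gives

$$c_R(Q)\ge\Big(1-\frac km\Big)\|R\|_F^2=\frac{\|R\|_F^2}{\rho}.\tag{4}$$

Therefore

$$
\begin{aligned}
c_A(P)&\le c_B(P)+\|R\|_F^2 &&\text{by (1)}\\
&\le c_B(Q)+\rho\,c_R(Q) &&\text{by optimality of $P$ for $B$, and (4)}\\
&\le\rho\,c_A(Q) &&\text{by (1) and }\rho\ge1.\qquad\square
\end{aligned}
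$$

**Comments:** The same three lines contain the inequality $\|R\|_F^2\le\rho\|A-A_k\|_F^2$. Let $\Delta$ be the sum of $\delta$ over all shrinks. Summing (3) now gives, for every unit vector $x$,

$$\|Ax\|^2-\|Bx\|^2\le\Delta\le\frac{\|R\|_F^2}{m}\le\frac{\|A-A_k\|_F^2}{m-k}.$$

This is Lemma 4 of [7], and for $m=l$ it is the covariance bound of [5, 9]. Earlier proofs need this estimate before they can prove Theorem 2. Here it is a consequence of the proof.

## 4. DISCUSSION

The argument also allows the subspace to be computed inexactly. Let $P$ and $Q$ be any orthogonal projections of rank at most $k$ with $c_B(P)\le\gamma\,c_B(Q)$. By (1) and (4),

$$c_A(P)\le\gamma\,c_B(Q)+\rho\,c_R(Q)\le\max(\gamma,\rho)\,c_A(Q).\tag{5}$$

Thus a subspace that is only $\rho$-approximate for the sketch still satisfies Theorem 2 with no loss. By comparison, the transfer lemma for general projection-cost preserving sketches [3, Lemma 4] multiplies the two approximation factors.

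## 5. CONCLUSIONS

GFD is a local ratio algorithm: on the rows it discards, the choice of subspace changes the cost by a factor of at most $m/(m-k)$. This gives the relative error bound directly, and the covariance bounds follow from the same calculation. The algorithm is unchanged, so its time and space requirements remain those given in [7].

## APPENDIX

### A. OPTIMALITY OF THE TRUNCATED SVD

The following case of the Eckart–Young theorem is also used in [5] and [7].

**Fact:** Among orthogonal projections $Q$ of rank at most $k$, the projection onto the row space of $M_k$ minimizes $c_M(Q)$.

**Proof:** Let $y_1,\dots,y_d$ be an orthonormal eigenbasis of $M^TM$, with eigenvalues $s_1\ge\dots\ge s_d\ge0$. The numbers $t_j=\|Qy_j\|^2$ lie in $[0,1]$ and sum to at most $k$. Hence

$$\|MQ\|_F^2=\sum_js_jt_j\le\sum_{j\le k}s_j=\|M_k\|_F^2,$$

with equality for the stated projection. Finally, $c_M(Q)=\|M\|_F^2-\|MQ\|_F^2$. □

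### B. THE MEANING OF $B_k$

In [7], $B_k$ is described both as the rank-$k$ approximation of $B$ and as the first $k$ rows of $B$. The proof there uses the first meaning, as does ours.

With the second meaning, Theorem 2 can fail if the stream does not end with a shrink. Take $m=l=3$, $k=1$ and the two rows $(1,0)$ and $(0,t)$ with $t$ large. Projecting onto the first row costs $t^2$, while the optimum is $1$.

If the stream ends with a shrink, Theorem 2 holds with the second meaning too, for all weights. Let $C$ be the buffer just before that shrink, and let $\sigma_j,v_j,\delta,e_j$ be the values used in it. Let $P$ project onto the span of the first $k$ rows of $B$, and let $Q$ be as in Theorem 2. By (3) and $e_j\le\delta$,

$$\tau:=\sum_{j>k}\sigma_j^2\ge\sum_{j>k}e_j\ge(m-k)\delta .$$

For each $j\le k$, either $v_j$ lies in the range of $P$, or row $j$ was set to zero, in which case $\sigma_j^2=e_j\le\delta$. Together with Appendix A, this gives

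$$c_C(P)\le\tau+k\delta\le\rho\tau\le\rho\,c_C(Q).$$

Now apply (5) at the moment before the last shrink, with $C$ in place of $B$ and $\gamma=\rho$. □
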